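# Aggregating Strategies for Forecasting from the Causal Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with experts' advice when each forecast may use only the outcomes in its causal past, and the partial order that records who has heard what is unknown. Long-term forecasting, arbitrary delays and asynchronous networks of forecasters are special cases. We determine, up to logarithmic factors, the price of not knowing the order. Let $r$ be the least integer such that the order has no two mutually incomparable chains of $r$ steps; every sequence of delays has $r\le 2$. We give a non-replicated algorithm that needs no clock and no prior information about the order. On every order with $T$ steps, its regret exceeds the minimax regret of a learner who knows that order by a factor of at most $O(r\ln^3T)$ for the square loss and $O(\sqrt r\ln^{5/2}T)$ for the absolute loss. The underlying upper bounds hold for all bounded exponentially concave and all bounded convex losses, respectively. The factors $r$ and $\sqrt r$ are necessary. In particular, there are orders on which the regret is $O(\sqrt T)$ if the order is known and $\Omega(T)$ if it is not.

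## 1. Introduction

In the game of prediction with experts' advice, an algorithm merges the forecasts of $N$ experts for $T$ steps and tries to lose little more than the best of them (Vovk, 1998; Cesa-Bianchi and Lugosi, 2006). The data may be chosen by an adversary.

In long-term forecasting, each outcome becomes available $D$ steps after its forecast. Weinberger and Ordentlich (2002) showed that it is then optimal to *replicate*, that is, to run $D$ independent copies of a one-step algorithm on disjoint grids. Korotin, V'yugin and Burnaev (2018) proved this for experts' advice. They also observed that each copy discards most of the data, and proposed a fully connected algorithm with regret $O(\sqrt T)$.

Replication has a second weakness: somebody has to assign the steps to the copies. Suppose that forecasts are issued by many agents, outcomes occur after arbitrary delays, and news spreads by messages. Write $s\prec t$ if the record of step $s$ is available when forecast $t$ is made. If each record includes the data on which its forecast was based, then $\prec$ is a partial order, as in Lamport (1978). An agent knows the *causal past* of its current step. It knows nothing about concurrent forecasts, not even their number.

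Earlier work treats three parts of this problem.

1. **One learner with variable delays.** Regret is bounded through the total delay or the largest number of outstanding outcomes, possibly after skipping some steps (Joulani et al., 2013; Quanrud and Khashabi, 2015; Zimmert and Seldin, 2020; Qiu et al., 2025; Ryabchenko et al., 2026).
2. **Many agents with local information.** Hsieh et al. (2022) tune dual averaging from locally available data. Their bounds also depend on maximal or cumulative delays.
3. **An order known in advance.** Gatmiry and Schneider (2024) split the losses among chains. For linear losses and two actions, they obtain the minimax regret of every partial order up to a constant. This is the closest earlier work.

We ask whether agents that see only their causal past can match, on every order, a learner who knows this order in advance.

The answer depends on the least $r$ such that no two chains of $r$ steps are unaware of each other. We have $r\le2$ for every sequence of delays. More generally, $r$ is bounded whenever the ratio of the largest to the smallest message latency is bounded. This holds for any number of agents and any delays of the outcomes.

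**Our contributions are the following.**

1. We construct an algorithm that uses only the causal past. On every order it is within a factor $O(r\ln^3T)$ of the known-order minimax regret for the square loss, and within $O(\sqrt r\ln^{5/2}T)$ for the absolute loss (Theorem 7 and Corollary 8).
2. We prove that every algorithm that uses only the causal past loses a factor $\Omega(r)$ for the square loss and $\Omega(\sqrt r)$ for the absolute loss (Theorem 9). This remains true with a global clock. Hence the known-order guarantee cannot be attained in general.

The algorithm combines two known ideas. The first is mixing past posteriors (Bousquet and Warmuth, 2002), which Korotin et al. (2017) and, in a mirror-descent form, Huang et al. (2023) applied to delays. The second is approximate agreement by repeated midpoints (Dolev et al., 1986; Charron-Bost et al., 2016). The parameter $r$ comes from online chain partitioning (Bosek et al., 2010), where orders with small $r$ are known to be close to interval orders (Dujmović et al., 2012). The splitting of regret into an undelayed term and a drift term follows Joulani et al. (2016).

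Section 2 defines the game. Section 3 gives an algorithm for a single stream of losses whose bound decreases with the quadratic variation of its weights. Section 4 shows how agents can agree on such a stream, and then proves the upper bound and the matching lower bound. Appendix A bounds the known-order minimax regret from below.

## 2. Preliminaries

Vectors are written in bold, superscripts index their coordinates, and $\Delta_N$ is the probability simplex. Throughout, $N\ge2$ and $d=\lfloor\log_2N\rfloor$, so that $\ln N\le2d$. The Hellinger distance on $\Delta_N$ is

$$\rho(\mathbf p,\mathbf q)=\Big(\tfrac12\sum_n\big(\sqrt{p^n}-\sqrt{q^n}\big)^2\Big)^{1/2}\in[0,1].$$

It is a metric, and $\mathrm{KL}(\mathbf p\,\|\,\mathbf q)\ge2\rho^2(\mathbf p,\mathbf q)$.

### 2.1 A Game of Forecasting from the Causal Past

Let $\Gamma$ be a convex set of forecasts, $\Omega$ a set of outcomes, and $\lambda:\Omega\times\Gamma\to[0,1]$ a loss function. Let $P$ be the set $\{1,\dots,T\}$ with a strict partial order $\prec$ such that $s\prec t$ implies $s<t$. Put $P_t=\{s:s\prec t\}$ and $\bar P_t=P_t\cup\{t\}$. Subsets of $P$ carry the induced order.

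---

**Protocol** (Forecasting from the causal past)

The adversary fixes the order $P$, the experts' forecasts $\boldsymbol\xi_t\in\Gamma^N$ and the outcomes $\omega_t\in\Omega$.

**FOR** $t=1,\dots,T$

1. A forecaster receives $\boldsymbol\xi_t$, the ordered set $P_t$ and the pairs $(\boldsymbol\xi_s,\omega_s)$ for $s\in P_t$.
2. It outputs $\gamma_t\in\Gamma$ as a function of these data.
3. It suffers the loss $h_t=\lambda(\omega_t,\gamma_t)$, and expert $n$ suffers $l_t^n=\lambda(\omega_t,\xi_t^n)$.

**ENDFOR**

---

The regret is $R_T=\sum_th_t-\min_n\sum_tl_t^n$. We call an algorithm for this protocol *local*. Each step may be served by a new agent, so nothing else passes between steps. Our algorithms do not use the numbers of the steps, but our lower bound allows them.

An *informed* algorithm may also depend on the whole order $P$. Its forecast $\gamma_t$ still uses only the outcomes in $P_t$. Let $R^*(P)$ be the minimax regret of informed algorithms on $P$.

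### 2.2 Parameters of an Order

Let $r(P)$ be the least $r\ge1$ such that, for any two disjoint chains of $r$ elements each, some element of one is comparable with some element of the other. Here are three examples.

- The classical game has $r=1$.
- With delays $D_s\ge1$ we have $s\prec t$ if and only if $s+D_s\le t$. Then $r\le2$. Indeed, if $s\prec s'$, $t\prec t'$ and $s+D_s\le t+D_t$, then $s\prec t'$.
- Suppose that each outcome occurs at an arbitrary time after its forecast, and reaches every agent between $\delta$ and $\Delta$ time units later. Then $r\le\lceil\Delta/\delta\rceil+1$. Indeed, take two chains of this length. Whichever of their first outcomes occurs earlier is known to everybody by the last forecast of the other chain.

Let $a_k(P)$ be the largest size of a subset of $P$ in which every chain has at most $k$ elements (Greene and Kleitman, 1976). Define

$$A(P)=a_d(P),\qquad \Phi(P)=\max_{j=1,2,\dots}\frac{a_{jd}(P)}{\sqrt j}.$$

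For a fixed horizon $D$ and $T\ge Dd$, these are $A=Dd$ and $\Phi=\Theta(\sqrt{DTd})$, the familiar rates. In general $\min(T,d)\le A\le\Phi\le T$. None of $r$, $A$, $\Phi$ increases when we pass to a subset.

The *height* $\mathrm{ht}(t)$ is the number of elements in a longest chain ending at $t$. Such a chain contains one element of each height $1,\dots,\mathrm{ht}(t)$. Splitting a subset according to the heights within it gives $a_{jd}\le ja_d$. Therefore

$$a_k\le\lceil k/d\rceil\,A,\qquad a_k\le\sqrt{\lceil k/d\rceil}\,\Phi. \tag{1}$$

**Lemma 1.** Let $T<2^K$. Suppose that numbers $x_t\in[0,1]$ have sum at most $B$ along every chain of $P$. Then

$$\sum_tx_t\le A\Big(1+\frac Bd\Big),\qquad \sum_t\sqrt{x_t}\le1+\Phi+\Phi K\sqrt{B/d}.$$

*Proof.* Let $z_t$ be the largest sum of the $x_s$ along a chain in $P_t$, with $z_t=0$ if $P_t$ is empty. The intervals $[z_t,z_t+x_t)$ lie in $[0,B)$, and the intervals of comparable steps are disjoint. Take $U$ uniform on $[0,1)$ and select the steps whose intervals meet $U+\mathbb Z$. The selected set has expected size $\sum_tx_t$, and its chains have at most $\lceil B\rceil$ elements. Now (1) gives the first bound.

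For the second bound, write $\sum_t\sqrt{x_t}=\int_0^1|\{t:x_t>u^2\}|\,du$. The range $u\le2^{-K}$ contributes at most $1$. Chains in $\{t:x_t>u^2\}$ have at most $B/u^2$ elements, so by (1) this set has size at most $\Phi(1+u^{-1}\sqrt{B/d})$. Integrate over $[2^{-K},1]$. ∎

### 2.3 Convex and Exponentially Concave Loss Functions

In the *convex case*, $\lambda(\omega,\cdot)$ is convex for every $\omega$. In the *exponentially concave case*, $e^{-\eta\lambda(\omega,\cdot)}$ is concave for every $\omega$. Decreasing $\eta$ preserves this property, so we assume $\eta\le1$.

Our lower bounds use $\Omega=\{0,1\}$ and $\Gamma=[0,1]$. There the absolute loss $|\omega-\gamma|$ is convex, and the square loss $(\omega-\gamma)^2$ is exponentially concave with $\eta=1/2$.

**Lemma 2.** Let $\mathbf w,\mathbf y\in\Delta_N$, $h=\lambda(\omega,\sum_nw^n\xi^n)$ and $l^n=\lambda(\omega,\xi^n)$. Then $h-\langle\mathbf y,\mathbf l\rangle$ is at most $2\rho(\mathbf w,\mathbf y)$ in the convex case, and at most $\frac8\eta\rho^2(\mathbf w,\mathbf y)$ in the exponentially concave case.

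*Proof.* Put $u^n=\sqrt{y^n}-\sqrt{w^n}$, so that $\|\mathbf u\|_2^2=2\rho^2$. In the convex case,

$$h-\langle\mathbf y,\mathbf l\rangle\le\langle\mathbf w-\mathbf y,\mathbf l\rangle\le\tfrac12\|\mathbf w-\mathbf y\|_1\le\|\mathbf u\|_2 .$$

In the other case, put $z^n=h-l^n\in[-1,1]$ and $v=\sum_nw^n(z^n)^2$. Exponential concavity gives $\sum_nw^ne^{\eta z^n}\le1$. Since $e^x\ge1+x+x^2/3$ for $x\ge-1$, we get $\langle\mathbf w,\mathbf z\rangle\le-\eta v/3$. By the Cauchy–Schwarz inequality,

$$\langle\mathbf y,\mathbf z\rangle=\sum_n\big(\sqrt{w^n}+u^n\big)^2z^n\le-\frac{\eta v}3+2\|\mathbf u\|_2\sqrt v+\|\mathbf u\|_2^2\le\Big(\frac3\eta+1\Big)\|\mathbf u\|_2^2\le\frac8\eta\rho^2.\qquad∎$$

## 3. Aggregating Algorithm for a Single Stream of Losses

By Lemma 2, a forecast with outdated weights costs an amount that depends on how far the weights have moved in the meantime. We do not know which time intervals will matter. We therefore need an update rule that pays for the movement over every family of disjoint intervals. Mixing past posteriors at all dyadic lags has this property.

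---

**Algorithm $S(\beta,K)$** (Exponential reweighing with dyadic mixing)

Set $\boldsymbol\theta_m=\mathbf 0$ and $\mathbf y_m=(1/N,\dots,1/N)$ for all $m\le0$.

**FOR** $m=1,2,\dots$

1. Receive a batch of losses $\mathbf G_m\in\mathbb R^N$.
2. Define $\boldsymbol\theta_m$ by the equation
$$\sum_{j=0}^{K-1}2^{-j}\big(\boldsymbol\theta_{m-2^j}-\boldsymbol\theta_m\big)=\beta\,\mathbf G_m. \tag{2}$$
3. Define $\mathbf y_m\in\Delta_N$ by $y_m^n\propto\exp(\theta_m^n)$.

**ENDFOR**

---

The vector $\mathbf y_m$ already depends on $\mathbf G_m$. For a stream of $M'$ batches, define the quadratic variation

$$\mathcal V=\max\sum_i\rho^2(\mathbf y_{b_i},\mathbf y_{c_i}),$$

where the maximum is over families of disjoint integer intervals $(b_i,c_i]\subset(0,M']$.

**Theorem 3.** If $M'<2^K$, then for every expert $n$,

$$\sum_{m=1}^{M'}\big(\langle\mathbf y_m,\mathbf G_m\rangle-G_m^n\big)\le\frac{K\ln N}\beta-\frac{\mathcal V}{\beta K}.$$

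*Proof.* Put $\varphi_m=-\ln y_m^n\ge0$. The normalizing constants cancel in the following identity, valid for all $k$ and $m$:

$$\langle\mathbf y_m,\boldsymbol\theta_k-\boldsymbol\theta_m\rangle-(\theta_k^n-\theta_m^n)=\varphi_k-\varphi_m-\mathrm{KL}(\mathbf y_m\|\mathbf y_k).$$

Apply it with $k=m-2^j$, multiply by $2^{-j}$, and sum over $j$ and $m$. Telescoping gives $\sum_m(\varphi_{m-2^j}-\varphi_m)\le2^j\ln N$. Hence (2) implies

$$\beta\sum_m\big(\langle\mathbf y_m,\mathbf G_m\rangle-G_m^n\big)\le K\ln N-2E,\qquad E=\sum_{j=0}^{K-1}2^{-j}\sum_{m=1}^{M'}\rho^2(\mathbf y_{m-2^j},\mathbf y_m).$$

It remains to show that $\mathcal V\le2KE$. We use the dyadic argument of Rademacher and Menshov. Given a shift $\sigma$, call $(m-2^j,m]\subset(0,M']$ a *cell* if $m\equiv\sigma\pmod{2^j}$. When $\sigma$ is uniform modulo $2^K$, each interval of length $2^j$ is a cell with probability $2^{-j}$. So for some $\sigma$, the sum of $\rho^2$ between the endpoints of all cells is at most $E$.

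Every interval $(b,c]$ is the disjoint union of its maximal cells, and there are at most two of each length. By the triangle and Cauchy–Schwarz inequalities, $\rho^2(\mathbf y_b,\mathbf y_c)$ is at most $2K$ times the sum over these cells. Disjoint intervals use different cells, so $\mathcal V\le2KE$. ∎

Equation (2) expresses $\boldsymbol\theta_m$ as a convex combination of earlier states minus $c\beta\mathbf G_m$, where $0<c\le1$. Induction gives the following stability property:

$$\max_{k\le m}\|\mathbf G_k-\mathbf G_k'\|_\infty\le\varepsilon\quad\Longrightarrow\quad\|\boldsymbol\theta_m-\boldsymbol\theta_m'\|_\infty\le m\beta\varepsilon. \tag{3}$$

## 4. Aggregating Algorithm for an Unknown Order

Different agents receive the outcomes in different orders. In Subsection 4.1 they reconstruct almost the same stream of batches from their causal pasts. In Subsection 4.2 they run Algorithm $S$ on it. Subsection 4.3 removes the parameters, and Subsection 4.4 proves the lower bound.

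### 4.1 General Model: Agreement on a Common Stream

Fix an integer $r\ge r(P)$.

**Lemma 4.** If $s_1\prec\dots\prec s_r$ and $\mathrm{ht}(t)\ge\mathrm{ht}(s_r)+r$, then $s_1\prec t$.

*Proof.* Take the last $r$ elements of a longest chain ending at $t$. Their heights exceed $\mathrm{ht}(s_r)$, so none of them equals or precedes any $s_i$. By the definition of $r(P)$, one of them follows some $s_i$. ∎

For $m\ge1$, define the *layer* $\Lambda_m=\{u:\mathrm{ht}(u)=2rm\}$. Let $M\le T/2$ be the number of nonempty layers. Put

$$\mu(t)=\Big\lfloor\frac{\mathrm{ht}(t)-1}{2r}\Big\rfloor .$$

This is the index of the last layer strictly below the height of $t$. If $\mu(t)\ge1$, then $\Lambda_{\mu(t)}\cap P_t$ is nonempty.

For a finite set of reals, write $\operatorname{mid}=(\min+\max)/2$. Put $f_{t,0}(s)=0$, and for $m\ge1$ define recursively

$$f_{t,m}(s)=\begin{cases}\mathbf 1[s\prec t],&m>\mu(t),\\[2pt] \operatorname{mid}\{f_{u,m}(s):u\in\Lambda_{\mu(t)}\cap P_t\},&m\le\mu(t).\end{cases} \tag{4}$$

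The number $f_{t,m}(s)$ is the opinion at step $t$ on what fraction of the loss $\mathbf l_s$ belongs to the first $m$ batches. Induction on the height shows three facts:

- $0\le f_{t,m}(s)\le\mathbf 1[s\prec t]$;
- $f_{t,m}(s)$ is nondecreasing in $m$;
- $f_{t,m}(s)$ can be computed from $\bar P_t$.

**Lemma 5.** For every step $s$ there are numbers $0=F_0(s)\le F_1(s)\le\dots\le F_{M+1}(s)=1$ with the following properties, where $\pi_s(m)=F_m(s)-F_{m-1}(s)$.

1. $|f_{t,m}(s)-F_m(s)|\le2^{m-\mu(t)}$ whenever $m\le\mu(t)$.
2. $\pi_s(m)=0$ for $m\le\mu(s)$.
3. If $s=s_1\prec\dots\prec s_r$, then $\pi_s(m)=0$ for $m>\mu(s_r)+2$.

*Proof.* The case $M=0$ is trivial. Otherwise fix $u^*\in\Lambda_M$ and put $F_m(s)=f_{u^*,m}(s)$ for $1\le m\le M$.

Fix $s$ and such an $m$. For $m\le k\le M$, let $I_k$ be the smallest interval containing $f_{u,m}(s)$ for all $u\in\Lambda_k$. By (4), these intervals are nested, so all of them contain $F_m(s)$.

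We claim that $|I_{k+1}|\le|I_k|/2$ for $k<M$. Take a longest chain ending at an element of $\Lambda_{k+1}$. Apply Lemma 4 to its elements of heights $2rk,\dots,2rk+r-1$. It shows that the first of them, say $v\in\Lambda_k$, precedes every element of $\Lambda_{k+1}$. So every midpoint computed in $\Lambda_{k+1}$ is taken over a set containing $z=f_{v,m}(s)$. If $I_k=[\alpha,\alpha']$, all these midpoints lie in $[(\alpha+z)/2,(z+\alpha')/2]$. This proves the claim.

Property 1 follows because $f_{t,m}(s)$ and $F_m(s)$ both lie in $I_{\mu(t)}$.

If $m\le\mu(s)$, no element of $\Lambda_m$ follows $s$. Then $I_m=\{0\}$, which gives Property 2.

For Property 3, put $m=\mu(s_r)+2$. There is nothing to prove if $m>M$. Otherwise $2rm\ge\mathrm{ht}(s_r)+2r$, so by Lemma 4 every element of $\Lambda_m$ follows $s$. Then $I_m=\{1\}$ and $F_m(s)=1$. ∎

### 4.2 Non-Replicated Algorithm with Known Parameters

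The algorithm has three parameters $r$, $K$ and $Z$. Put $q=14rK$. The learning rate is

$$\beta=\frac{\eta d}{16qKZ}\quad\text{(exponentially concave case)},\qquad\beta=\frac d{\sqrt q\,KZ}\quad\text{(convex case)}.$$

---

**Algorithm $C(r,K,Z)$** (Computation at step $t$)

1. Compute the heights in $\bar P_t$ and the numbers (4). Put $b_t=\max\{\mu(t)-4K,\,0\}$.
2. For $m=1,\dots,b_t$, form the batch
$$\mathbf G_{t,m}=\sum_{s\prec t}\big(f_{t,m}(s)-f_{t,m-1}(s)\big)\,\mathbf l_s .$$
3. Run $S(\beta,K)$ on these batches. Let $\mathbf w_t$ be its last weight vector, which is uniform if $b_t=0$.
4. Output $\gamma_t=\sum_nw_t^n\xi_t^n$.

---

**Theorem 6.** Let $r(P)\le r$ and $T<2^K$.

- In the exponentially concave case, if $A(P)\le Z$, then $R_T\le480\,rK^3Z/\eta$.
- In the convex case, if $\Phi(P)\le Z$, then $R_T\le18\sqrt r\,K^{5/2}Z$.

*Proof.* We have $Z\ge\min(T,d)$. If $Z<d$, then $R_T\le T\le Z$. So we assume $Z\ge d$, which gives $\beta\le1$.

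*Step 1: a reference run.* Put $\mathbf G_m=\sum_s\pi_s(m)\mathbf l_s$ for $m=1,\dots,M+1$. Let $\mathbf y_m$ be the weights of $S(\beta,K)$ on this stream, and let $\mathcal V$ be their quadratic variation. Each $\pi_t$ is a probability distribution, so for every expert $n$,

$$\sum_t(h_t-l_t^n)=\sum_{t,m}\pi_t(m)\big(h_t-\langle\mathbf y_m,\mathbf l_t\rangle\big)+\sum_m\big(\langle\mathbf y_m,\mathbf G_m\rangle-G_m^n\big).$$

Denote the first sum on the right by $X$. Since $M+1\le T<2^K$, Theorem 3 applies and gives

$$R_T\le X+\frac{2dK}\beta-\frac{\mathcal V}{\beta K}. \tag{5}$$

*Step 2: every agent is close to the reference run.* For $m\le b_t$, Property 1 of Lemma 5 gives $\|\mathbf G_{t,m}-\mathbf G_m\|_\infty\le2T\cdot2^{-4K}$. Since $b_t\le T/2$, (3) shows that the final states differ by at most $\varepsilon=2^{-2K}$ in each coordinate. Hence $w_t^n/y_{b_t}^n\in[e^{-2\varepsilon},e^{2\varepsilon}]$, and

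$$\rho(\mathbf w_t,\mathbf y_{b_t})\le e^\varepsilon-1\le2^{-K}. \tag{6}$$

*Step 3: the drift along a chain.* Put

$$x_t=\sum_m\pi_t(m)\,\rho^2(\mathbf y_{b_t},\mathbf y_m)\in[0,1].$$

We claim that the $x_t$ sum to at most $q\mathcal V$ along any chain $t_1\prec\dots\prec t_p$.

Choose $m_i$ in the support of $\pi_{t_i}$ with $x_{t_i}\le\rho^2(\mathbf y_{b_{t_i}},\mathbf y_{m_i})$. By Property 2, $m_i>b_{t_i}$. Now let $i+q\le p$. By Property 3, $m_i\le\mu(t_{i+r-1})+2$. Moreover,

$$\mathrm{ht}(t_{i+q})-\mathrm{ht}(t_{i+r-1})\ge q-r+1\ge2r(4K+2).$$

Thus $\mu(t_{i+q})\ge\mu(t_{i+r-1})+4K+2$, and so $b_{t_{i+q}}\ge m_i$. Within each residue class of $i$ modulo $q$, the intervals $(b_{t_i},m_i]$ are therefore disjoint. Each class contributes at most $\mathcal V$, which proves the claim.

*Step 4: the exponentially concave case.* Apply Lemma 2, then (6), and then Lemma 1 with $B=q\mathcal V$:

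$$X\le\frac{16}\eta\Big(\sum_tx_t+1\Big)\le\frac{32Z}\eta+\frac{16qZ\mathcal V}{\eta d}=\frac{32Z}\eta+\frac{\mathcal V}{\beta K}.$$

The terms with $\mathcal V$ cancel in (5). We obtain $R_T\le32Z(1+qK^2)/\eta\le480\,rK^3Z/\eta$.

*Step 5: the convex case.* The same three results, together with Jensen's inequality, give

$$X\le2\sum_t\sqrt{x_t}+2\le6Z+2ZK\sqrt{q\mathcal V/d}\le6Z+\frac{\mathcal V}{\beta K}+\frac{\beta qK^3Z^2}d .$$

By (5), $R_T\le6Z+3\sqrt q\,K^2Z\le18\sqrt r\,K^{5/2}Z$. ∎

### 4.3 Non-Replicated Algorithm with Unknown Parameters

The usual doubling trick needs an extra argument here. Agents cannot restart together, and the whole order may be much more complex than any single causal past. Lemma 4 resolves this: one causal past contains all steps except a set with short chains.

---

**Algorithm $C^*$** (Computation at step $t$)

1. For every $s\in\bar P_t$, compute its *type* $(r_s,K_s,Z_s)$. It consists of the least powers of two such that
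$$r_s\ge r(\bar P_s),\qquad2^{K_s}>|\bar P_s|,\qquad Z_s\ge A(\bar P_s).$$
In the convex case, use $\Phi$ in place of $A$.
2. Delete all steps whose type differs from that of $t$.
3. Output the forecast of $C(r_t,K_t,Z_t)$ on the remaining ordered set.

---

**Theorem 7.** There is a universal constant $c$ such that, for every order $P$ and all forecasts and outcomes, Algorithm $C^*$ satisfies

$$R_T\le\frac c\eta\;r(P)\,A(P)\,\ln^3(2T)\qquad\text{in the exponentially concave case,}$$

$$R_T\le c\,\sqrt{r(P)}\;\Phi(P)\,\ln^{5/2}(2T)\qquad\text{in the convex case.}$$

*Proof.* Write $r=r(P)$. Let $Q$ be the set of steps of one type $(r',K',Z')$. Choose $t^*\in Q$ of maximal height within $Q$, and put $Q^*=Q\cap\bar P_{t^*}$.

Every predecessor in $Q$ of an element of $Q^*$ lies in $Q^*$. So the forecasts on $Q^*$ are exactly those of $C(r',K',Z')$ in the game with order $Q^*$. Since $Q^*\subset\bar P_{t^*}$, this game satisfies the assumptions of Theorem 6.

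The numbers $r'$, $K'$, $Z'$ are powers of two. They are bounded by $2r$, $2\log_2(2T)$ and $2A(P)$, respectively, with $2\Phi(P)$ as the last bound in the convex case. The bounds of Theorem 6 thus form geometric series in each parameter, and their sum over all types has the claimed order.

It remains to count the steps in $Q\setminus Q^*$.Let $s_1\prec\dots\prec s_{2r}$ be a chain in $Q$. Within $Q$, the height of $t^*$ is at least that of $s_{2r}$, so it exceeds the height of $s_r$ by at least $r$. Lemma 4, applied to $Q$, gives $s_1\in Q^*$. Therefore $Q\setminus Q^*$ contains no chain of $2r$ elements, and by (1),

$$|Q\setminus Q^*|\le a_{2r}(P)\le\min\big\{2rA(P),\ \sqrt{2r}\,\Phi(P)\big\}.$$

Each of these steps adds at most $1$ to the regret. The number of types is $O(\ln^2(2T)\ln\ln(4T))=O(\ln^{5/2}(2T))$, which completes the proof. ∎

Appendix A shows that $R^*(P)\ge A(P)/4$ for the square loss and $R^*(P)\ge\Phi(P)/\sqrt8$ for the absolute loss. This gives the comparison announced in the introduction.

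**Corollary 8.** For all orders $P$ and all $N\ge2$, with universal constants, Algorithm $C^*$ has regret

- $O\big(r(P)\ln^3(2T)\big)\cdot R^*(P)$ for the square loss;
- $O\big(\sqrt{r(P)}\ln^{5/2}(2T)\big)\cdot R^*(P)$ for the absolute loss.

Even for a single learner, Theorem 7 can be polynomially better than bounds based on the total delay. Split $T=m^3$ steps into $m$ blocks of length $m^2$. Delay the first $m$ outcomes of each block until the end of that block, and reveal the others immediately.

The skipping bound $\min_S\big(|S|+(\sum_{t\notin S}D_t)^{1/2}\big)$ of Zimmert and Seldin (2020) and Ryabchenko et al. (2026) is $\Omega(T^{2/3})$ here. On the other hand, the order is covered by one chain of at most $T$ steps and $m$ chains of $m$ steps. A chain of $k$ steps contributes at most $\sqrt{dk}$ to $\Phi$, so $\Phi\le2\sqrt{dT}$. Hence Algorithm $C^*$ has regret $O(\sqrt{T\ln N}\,\ln^{5/2}T)$.

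### 4.4 Optimality of the Dependence on $r$

We now show that the factors $r$ and $\sqrt r$ cannot be avoided. We run many threads that all observe the same outcome. A few shared decoy threads keep every causal past exactly symmetric between the two outcomes. The decoys are seen by everyone, but their losses are counted only once.

**Theorem 9.** Let $J\ge2$, $W\ge2J$ and $T=dJ(W+J-1)$. There is a family of pairwise isomorphic orders on $T$ steps, each with $r(P)=J+1$, that has the following properties.

1. For each order in the family, $R^*(P)\le2dW$ for the square loss and $R^*(P)\le2dW\sqrt J$ for the absolute loss.
2. Every local algorithm has regret at least $dWJ/8$ in some square-loss game with an order from the family. For the absolute loss the corresponding bound is $dWJ/2$.

Part 2 holds even if the algorithm knows $T$, the family, the number of the current step and the numbers of all steps in its causal past. For randomized algorithms it holds in expectation.

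*Proof.* We first build a *block* that depends on a bit $\zeta$.

A *thread* $X$ of color $\sigma\in\{0,1\}$ is a chain $X[1]\prec X[2]\prec\cdots$ of steps that all have outcome $\sigma$. We call $j$ the *level* of $X[j]$. The block consists of:

- $W$ *main* threads of color $\zeta$ and length $J$;
- one *decoy* thread $B_{\sigma,i}$ of color $\sigma$ and length $i$, for each $\sigma\in\{0,1\}$ and $1\le i\le J-1$.

For every thread $X$ of color $\sigma$, whether main or decoy, and each of its levels $j\ge2$, add the relation

$$B_{1-\sigma,\,j-1}[j-1]\prec X[j]. \tag{7}$$

Take the transitive closure. Let $U_i$ be the union of all decoys of length at most $i$.

*Claim.* The causal past of every step of level $j$ is isomorphic to $U_{j-1}$, by a map that preserves outcomes and levels.

For $j=1$ both sets are empty. Let $j\ge2$, and let $X$ have color $\sigma$. The past of $X[j]$ contains $X[1],\dots,X[j-1]$. By (7) it contains $B_{1-\sigma,i}$ for all $i\le j-1$. Applying (7) to $B_{1-\sigma,j-1}$, it also contains $B_{\sigma,i}$ for all $i\le j-2$. These steps form a downward closed set, so they are the whole past.

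The thread $X$ has length at least $j$, so it is not part of $U_{j-1}$. Thus the past of $X[j]$ is $U_{j-1}$ with $B_{\sigma,j-1}$ replaced by the first $j-1$ steps of $X$. These two chains have the same outcomes and receive the same relations (7). Neither precedes any other step of the respective set. This proves the claim.

*The game.* Concatenate $d$ blocks with bits $\zeta_1,\dots,\zeta_d$, so that every step of a block precedes all steps of the later blocks. Number the steps block by block and level by level, in any order within a level. The family consists of all orders obtained in this way. Exchanging the colors within a block shows that they are isomorphic.

Index $2^d$ experts by $\mathbf v\in\{0,1\}^d$, and let expert $\mathbf v$ predict $v^g$ throughout block $g$. Any remaining experts copy one of these.

Two main threads of the same block are mutually incomparable. A chain of $J+1$ steps meets two blocks, so every other step is comparable with one of its elements. Hence $r(P)=J+1$.

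*Part 1.* A block has $W+2(J-1)\le2W$ threads. Joining threads across the blocks partitions $P$ into at most $2W$ chains of at most $dJ$ steps each. An informed algorithm can replicate along these chains. On a chain of $k$ steps, the aggregating algorithm has square-loss regret at most $\frac12\ln N$, and exponential reweighing has absolute-loss regret at most $\sqrt{(k/2)\ln N}$ (Vovk, 1998; Cesa-Bianchi and Lugosi, 2006). Part 1 follows from $\ln N\le2d$.

*Part 2.* Choose the bits and the numberings within the levels independently and uniformly. Fix a block $g$ and a level $j$. By the claim, the input of the local algorithm has the same distribution at every step of this level, and this distribution does not depend on $\zeta_g$. This includes the step numbers, because within each level they form a uniformly random injection into a fixed range.

Averaged over $\zeta_g$, exactly half of the steps of the level have outcome $1$. For every $\gamma$, the mean of $\lambda(0,\gamma)$ and $\lambda(1,\gamma)$ is at least $1/4$ for the square loss and equals $1/2$ for the absolute loss. So the expected total loss is at least $T/4$ and $T/2$, respectively.

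The expert $(\zeta_1,\dots,\zeta_d)$ errs only on decoys of the opposite color, so its loss is $dJ(J-1)/2$. The expected regret is therefore at least $dJ(W-J+1)/4\ge dWJ/8$ for the square loss, and at least $dWJ/2$ for the absolute loss. ∎

The ratios in Theorem 9 are at least $(r-1)/16$ and $\sqrt{r-1}/4$. They hold for every $N$, every $r\ge3$ and arbitrarily large $T$. Thus Corollary 8 is tight up to its logarithmic factors.

For $N=2$ and $W=2J$ we have $2J^2\le T<3J^2$. Every local algorithm then has square-loss regret at least $T/12$ on some order in the family, although $R^*(P)\le3\sqrt T$ for all of them.

## 5. Conclusion

The cost of forecasting without knowing the pattern of feedback is governed by how long two chains of forecasts can remain unaware of each other. Up to logarithmic factors, the optimal worst-case ratio to the known-order minimax regret is $r$ for the square loss and $\sqrt r$ for the absolute loss. In particular, for all sequences of delays and all networks with a bounded latency ratio, a fully connected algorithm with no schedule is nearly optimal on every individual pattern.

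Two questions remain open. We have not optimized the powers of $\ln T$, and we do not know whether any of them is necessary. Also, $r$ is a worst-case parameter, and some orders with large $r$, such as two chains that never communicate, are easy. It would be interesting to find the minimax regret of local algorithms when only the width $w$ of the order, that is, the size of its largest antichain, is bounded. Theorem 9 shows that this regret can be linear for $T$ of order $w^2$.

## Appendix A. Lower Bounds for Forecasting with a Known Order

We adapt the repeated-outcome argument of Weinberger and Ordentlich (2002), replacing blocks of consecutive steps by antichains.

**Theorem 10.** For every order $P$, we have $R^*(P)\ge A(P)/4$ for the square loss and $R^*(P)\ge\Phi(P)/\sqrt8$ for the absolute loss.

*Proof.* Fix $j\ge1$. Take a set $S$ of size $a_{jd}(P)$ whose chains have at most $jd$ elements. Split it, by the heights within $S$, into $jd$ antichains, some possibly empty. Label them $S_{g,i}$ with $1\le g\le d$ and $1\le i\le j$.

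All steps of $S_{g,i}$ receive the same outcome $(1+\varepsilon_{g,i})/2$, where the $\varepsilon_{g,i}$ are independent uniform signs. Expert $\mathbf v\in\{0,1\}^d$ predicts $v^g$ on these steps, and any remaining experts are copies. Outside $S$, the outcome and all experts' forecasts are $0$.

Since $S_{g,i}$ is an antichain, the forecasts made at its steps are independent of $\varepsilon_{g,i}$. This holds for informed algorithms too.

For the square loss, take $j=1$. One expert has loss $0$, while the expected loss of the algorithm is at least $|S|/4=A(P)/4$.

For the absolute loss, the expected loss of the algorithm is at least $|S|/2$. The best expert has loss

$$\frac{|S|}2-\frac12\sum_g\Big|\sum_i\varepsilon_{g,i}|S_{g,i}|\Big| .$$

Khinchin's inequality states that $\mathbb E\,|\sum_i\varepsilon_ic_i|\ge\|\mathbf c\|_2/\sqrt2$ (Szarek, 1976). Together with the Cauchy–Schwarz inequality, it shows that the expected regret is at least

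$$\frac1{\sqrt8}\sum_g\Big(\sum_i|S_{g,i}|^2\Big)^{1/2}\ge\frac{a_{jd}(P)}{\sqrt{8j}} .$$

Taking the maximum over $j$ completes the proof. ∎
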